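# A short proof of global convergence of the scaled RMIL and MRMIL methods for solvable Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibrahim et al. (PLoS ONE, 2025) introduced two self-scaling conjugate gradient (CG) projection methods for convex-constrained equations. Their main theorem states that the residuals tend to zero when the mapping is monotone and Lipschitz continuous and has a feasible zero. This note gives a short, self-contained proof for both methods. The scaling factor cancels against the CG parameter, so each search direction lies within a fixed acute angle of the negative residual. The line search depends only on an angle and a step length, so every iteration with residual at least $r$ lowers the squared distance to a solution by a fixed amount. Counting these iterations proves the theorem without a boundedness lemma, a subsequence or an argument by contradiction. Under the same assumptions, the count gives an $O(\epsilon^{-4})$ iteration bound. A brief additional argument replaces Lipschitz continuity by continuity in the convergence statement.

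## 1 Introduction

Derivative-free CG projection methods address the problem

$$F(x)=0,\qquad x\in\psi, \tag{1}$$

where $\psi\subseteq\mathbb R^n$ is a nonempty closed convex set and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad x,y\in\mathbb R^n. \tag{2}$$

Write $F_k=F(x_k)$. Such a method searches from $x_k$ along a direction $d_k$ for a point $w_k$ at which $F(w_k)$ defines a hyperplane separating $x_k$ from the solutions. It then projects $x_k$ onto this hyperplane, and the result onto $\psi$. The scheme is due to Solodov and Svaiter [1], and its constrained form to Wang, Wang and Xu [2]. The line search considered here is the one used by Li and Li [3].

Ibrahim et al. [4] obtained $d_k$ by multiplying the RMIL [5] or MRMIL [6] parameter by a factor derived from the Barzilai-Borwein quotients [7]. Their Theorem 3.1 asserts that $\|F_k\|\to0$. Its proof uses a lemma on termination of the line search and a boundedness lemma credited to Sabi'u et al. [8]. It then argues by contradiction, through a recursive bound on $\|d_k\|$ and two nested subsequences. The recursive bound [4, Eq (53)] sums a geometric series whose ratio is not shown to be less than one, so that step needs a replacement.

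Two routes to theorems of this kind appear in the literature. The first uses compactness. Ou and Li [9] and Gonçalves and Menezes [10] developed general convergence frameworks, and Jin, Wang and Deng [11, Lemma 4.2 and Theorem 4.1] give a concise self-contained argument. They assume sufficient descent and $\|d_k\|=O(\|F_k\|)$, bound the generated sequences, and extract subsequences to obtain $\liminf\|F_k\|=0$ by contradiction. A further step passes to the whole sequence.

The second route bounds the step size from below by examining the last rejected trial. A short recent version, for other directions, is that of Hamiss, Alshahrani and Syed [12, Lemmas 5 and 7–9, Theorem 2]. It bounds the direction through the Lipschitz constant, and its line search clips the norm of the trial residual to a fixed interval. The line search of [4] has no clipping. To apply the same estimate there, one also needs a uniform bound for $F$ at rejected points, which comes from first bounding the iterates and directions.

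The proof below is closest to the second route. It is simpler in three respects:

- The direction estimate is a single Cauchy-Schwarz computation covering both methods. It uses no recursive bound and no regularity of $F$.
- The trial residual is compared with $\|F_k\|$ rather than with a global bound. One estimate then gives both termination of the line search and the length of the step, and no sequence has to be proved bounded.
- The full limit follows by counting the iterations with large residual, with no detour through the lower limit.

The remaining ingredients are classical. The orthogonal form of the direction is that of Cheng [13], the distance inequality (12) is that of [1], and summing guaranteed decreases is the usual device of complexity analysis [14]. Everything needed is proved below, except the standard fact that the Euclidean projection $P_\psi$ is nonexpansive.

Section 2 states the algorithms, Section 3 contains the proof, and Section 4 concludes.

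## 2 The scaled RMIL and MRMIL CG algorithms

The two methods of [4] can be written in one notation. Put $s_k=w_k-x_k$ and $y_k=F(w_k)-F_k+\sigma s_k$. The CG parameter is

$$\beta_k=\frac{F_{k+1}^Tq_k}{\|d_k\|^2},\qquad 
q_k=\begin{cases}y_k&\text{(RMIL)},\\ F_{k+1}-F_k-d_k&\text{(MRMIL)}.\end{cases} \tag{3}$$

### 2.1 The Barzilai-Borwein scaling

Let $\lambda_k$ be either of the quotients $s_k^Ts_k/y_k^Ts_k$ and $s_k^Ty_k/y_k^Ty_k$, truncated to $[\lambda_{\min},\lambda_{\max}]$. Both are defined when $s_k\neq0$, because (2) gives $y_k^Ts_k\ge\sigma\|s_k\|^2$. The scaling factor and the direction are

$$\gamma_k=\min\left\{1,\ |1-\lambda_k|\,\frac{|d_k^Tq_k|}{\|q_k\|^2}\right\}, \tag{4}$$

$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\gamma_k\beta_k\left(d_k-\frac{F_{k+1}^Td_k}{\|F_{k+1}\|^2}F_{k+1}\right). \tag{5}$$

These are Eqs (18)–(19) and (25)–(29) of [4], where the letters $\gamma$ and $\lambda$ exchange roles in the MRMIL case.

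**Algorithm 1: The scaled RMIL and MRMIL projection methods [4]**

**Step 1:** Choose $x_0\in\mathbb R^n$, $\epsilon\ge0$, $\sigma,\mu\in(0,1)$, $\nu,\kappa>0$ and $0<\lambda_{\min}<\lambda_{\max}<\infty$. Put $k=0$.

**Step 2:** Stop if $\|F_k\|\le\epsilon$.

**Step 3:** Compute $d_k$ from (5).

**Step 4:** Let $\alpha_k$ be the first of $\alpha=\nu\mu,\nu\mu^2,\dots$ for which the trial point $w=x_k+\alpha d_k$ satisfies

$$-F(w)^Td_k\ge\kappa\alpha\|F(w)\|\,\|d_k\|^2, \tag{6}$$

and put $w_k=x_k+\alpha_kd_k$.

**Step 5:** Stop at $w_k$ if it solves (1). Otherwise put

$$x_{k+1}=P_\psi\left(x_k-\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2}F(w_k)\right). \tag{7}$$

**Step 6:** Increase $k$ by one and return to Step 2.

**Remark 2.1.** In the algorithm as printed in [4], the point $w_k$ also appears as $v_k$, as $h_k$ and once as $z_k$. We have unified these symbols. The printed formulas also give $0/0$ in two cases. If $q_k=0$, then $\beta_k=0$, and we set $\gamma_k=0$. If a trial point is a zero of $F$ outside $\psi$, then (7) would be undefined, and we let Step 4 pass over that point. Neither convention changes a run on which the printed formulas are defined. We allow $\epsilon=0$ so that the limit of the residuals can be discussed.

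## 3 Convergence analysis

Throughout this section, $F$ is monotone and $x^*$ is a solution of (1). The existence of $x^*$ is also used in [4, proof of Lemma 3.2], and it cannot be omitted: for $F(x)=x$ and $\psi=[1,\infty)$, every feasible point has residual at least $1$. Put

$$c=\frac1{2+\lambda_{\max}},\qquad u_k=\frac{d_k}{\|d_k\|}.$$

The two lemmas concern any iteration that reaches Step 3, so that $F_k\ne0$.

**Lemma 3.1** For both methods, $\|d_k\|\ge\|F_k\|$ and $-F_k^Tu_k\ge c\|F_k\|$.

**Proof:** Write $d_k=-F_k+p_k$. By (5), $p_0=0$, and $p_{k+1}$ is $\gamma_k\beta_k$ times the component of $d_k$ orthogonal to $F_{k+1}$. It vanishes if $q_k=0$. Otherwise (3), (4) and the Cauchy-Schwarz inequality give

$$\|p_{k+1}\|\le\gamma_k|\beta_k|\,\|d_k\|\le|1-\lambda_k|\,\frac{|d_k^Tq_k|}{\|d_k\|\|q_k\|}\,\frac{|F_{k+1}^Tq_k|}{\|q_k\|}\le(1+\lambda_{\max})\|F_{k+1}\|. \tag{8}$$

Hence $\|d_k\|\le\|F_k\|/c$ for every $k$. Since $p_k\perp F_k$, we also have $\|d_k\|\ge\|F_k\|$ and $-F_k^Td_k=\|F_k\|^2\ge c\|F_k\|\|d_k\|$. ∎

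A trial point at distance $t=\alpha\|d_k\|$ from $x_k$ is $w=x_k+tu_k$. After division by $\|d_k\|$, the test (6) reads

$$-F(w)^Tu_k\ge\kappa t\,\|F(w)\|. \tag{9}$$

**Lemma 3.2** Let $w=x_k+tu_k$. If $0<t\le c/(3\kappa)$ and $\|F(w)-F_k\|\le\frac c2\|F_k\|$, then (9) holds and $F(w)\ne0$.

**Proof:** Since $c<1$, we have $0<\|F(w)\|\le\frac32\|F_k\|$. By Lemma 3.1,

$$-F(w)^Tu_k\ \ge\ c\|F_k\|-\|F(w)-F_k\|\ \ge\ \frac c2\|F_k\|\ \ge\ \frac c3\|F(w)\|\ \ge\ \kappa t\|F(w)\|.\qquad∎$$

**Theorem 3.1** Let $F$ be monotone and Lipschitz continuous on $\mathbb R^n$ with constant $L>0$, and let (1) have a solution. For either method and any choices in Step 1, every line search in Algorithm 1 terminates. With $\epsilon=0$, the algorithm either stops at a zero of $F$ or generates an infinite sequence with

$$\lim_{k\to\infty}\|F_k\|=0. \tag{10}$$

**Proof:** Fix $r>0$ and put

$$\delta=\delta(r)=\min\left\{\nu r,\ \frac{cr}{2L},\ \frac{c}{3\kappa}\right\}. \tag{11}$$

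*A large residual gives a long step.* Suppose that $\|F_k\|\ge r$. Every trial of length $t\le\delta$ meets the conditions of Lemma 3.2, because $\|F(w)-F_k\|\le L\delta\le cr/2$. The trial lengths are $\mu^i\nu\|d_k\|$ with $i\ge1$. Since $\nu\|d_k\|\ge\nu r\ge\delta$, one of them lies in $[\mu\delta,\delta]$. The search ends at that trial or earlier, so $\|s_k\|\ge\mu\delta$. As $r$ is arbitrary, every line search terminates.

*A long step gives progress.* At any iteration that performs (7), put $e=F(w_k)/\|F(w_k)\|$ and $h=e^T(x_k-w_k)$, so that $x_{k+1}=P_\psi(x_k-he)$. By (9), $h\ge\kappa\|s_k\|^2$. By (2) and $F(x^*)=0$, we have $e^T(w_k-x^*)\ge0$, that is, $e^T(x_k-x^*)\ge h$. Since $P_\psi$ is nonexpansive and fixes $x^*$,

$$\begin{aligned}\|x_{k+1}-x^*\|^2&\le\|x_k-x^*\|^2-2h\,e^T(x_k-x^*)+h^2\\&\le\|x_k-x^*\|^2-h^2\ \le\ \|x_k-x^*\|^2-\kappa^2\|s_k\|^4.\end{aligned} \tag{12}$$

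Thus $\|x_k-x^*\|^2$ never increases, and it falls by at least $\kappa^2\mu^4\delta^4$ at each update with $\|F_k\|\ge r$. The number of such updates is therefore at most

$$N(r)=\frac{\|x_0-x^*\|^2}{\kappa^2\mu^4\,\delta(r)^4}. \tag{13}$$

This is finite for every $r>0$, which is (10). ∎

This proves the theorem of [4] in full. The following two consequences go beyond its statement.

**Corollary 3.1** Under the assumptions of Theorem 3.1, Algorithm 1 with $\epsilon>0$ stops after at most $N(\epsilon)$ updates. For a fixed problem, starting point and parameters, $N(\epsilon)=O(\epsilon^{-4})$ as $\epsilon\to0$.

**Proof:** Every update has $\|F_k\|>\epsilon$ by Step 2. Apply (11) and (13) with $r=\epsilon$. ∎

**Corollary 3.2** Let $F$ be monotone and continuous on $\mathbb R^n$, and let (1) have a solution. Then the conclusions of Theorem 3.1 hold, and any infinite sequence $\{x_k\}$ generated with $\epsilon=0$ converges to a solution of (1).

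**Proof:** Each line search terminates, by Lemma 3.2 and continuity at $x_k$. Inequality (12) did not use $L$, so the iterates lie in the closed ball $B$ with centre $x^*$ and radius $R=\|x_0-x^*\|$. Given $r>0$, uniform continuity on the concentric ball of radius $R+1$ supplies $\eta\in(0,1]$ such that $\|F(w)-F(x)\|\le cr/2$ whenever $x\in B$ and $\|w-x\|\le\eta$. The proof of Theorem 3.1 now applies with $\eta$ in place of $cr/(2L)$ in (11).

Finally, $\{x_k\}$ has a cluster point $\bar x$. It lies in the closed set $\psi$, and $F(\bar x)=0$ by (10). By (12) with $x^*=\bar x$, the distances $\|x_k-\bar x\|$ are nonincreasing, so they tend to zero. ∎

**Remark 3.1.** Convergence under continuity alone is known for projection methods whose directions satisfy sufficient descent and $\|d_k\|=O(\|F_k\|)$; see [11, Theorem 2.1]. The additional point in Corollary 3.2 is that (8) supplies this bound for the methods of [4] without a Lipschitz constant. In particular, the corollary covers the exponential test problem [4, Problem 4.1], whose mapping is not globally Lipschitz.

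**Remark 3.2.** The proofs of Lemmas 3.1 and 3.2 and of Theorem 3.1 use no compactness. These three results therefore hold unchanged in any real Hilbert space.

## 4 Conclusion

For a monotone Lipschitz mapping with a feasible zero, convergence of the scaled RMIL and MRMIL methods follows from three estimates. The scaling controls the angle of the direction, the angle controls the length of the accepted step, and that length controls the progress towards a solution. The argument avoids the unproved geometric-series bound in [4], treats both methods together and gives an explicit iteration bound, which we do not claim to be sharp. In $\mathbb R^n$, the convergence statement remains true when Lipschitz continuity is weakened to continuity.
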